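# How Often Can a Curious Slow Feature Learner Lose and Regain Interest?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Incremental Slow Feature Analysis, Artificial Curiosity, Learning Progress, Power Iteration, Exponential Families.

## Abstract

Picture an agent that watches one stationary input stream and is rewarded whenever its feature learner slows down. Although the stream never changes, the reward can turn positive, then negative, then positive again. The learner can also come almost to rest and later start moving again. How often can these *reversals* and *false stops* occur? We answer this for the averaged dynamics of Incremental Slow Feature Analysis, for every input spectrum. With $d$ distinct eigenvalues the reward reverses at most $2d-3$ times, and some initialization attains this bound. Typical initializations behave very differently. From a random start in dimension $I$, the worst spectrum produces $\Theta(\ln I)$ reversals and $\Theta(\sqrt{\ln I\,\ln\ln I})$ false stops on average. No assumption on eigenvalue gaps is made. The same laws govern the step size of the power method for positive definite matrices, and the energy variance of a finite system as a function of temperature.

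## 1 Introduction

A robot keeps its camera on a toy that repeats the same motion forever. It measures its learning progress by how quickly its weight updates shrink. For a while the updates grow, and the toy seems unrewarding. Then they shrink, and the toy becomes interesting. Eventually they are so small that the robot considers the toy learned. If it keeps watching, however, the updates may grow again. How many times can the robot be made to change its mind?

The robot's reward comes from Curious Dr. MISFA [Kompella et al., 2016], which combines Artificial Curiosity [Schmidhuber, 2010] with an incremental form of Slow Feature Analysis [IncSFA; Wiskott and Sejnowski, 2002, Kompella et al., 2012]. If $\xi$ is the speed of the weight vector, the curiosity reward is $-\dot\xi$. The formal learning problem counts a stream as encoded when the weight change is below a threshold $\delta$. A later version of the algorithm also uses $\xi$ to define its expert reward [Kompella and Wiskott, 2017].

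Kompella et al. [2016] analyze this reward in the limit where all directions except the slowest feature decay at one common rate. Their Lemma 1 shows that it then changes sign once, and their comparison of streams builds on that fact. For a general spectrum with $d$ distinct eigenvalues, the classical rule for zeros of exponential sums bounds the number of sign changes by about $d^3/6$. We know of no better bound in earlier work, and of none that takes the initialization into account.

### 1.1 Contributions

We determine both counts in three settings. Entries are worst cases over spectra and thresholds, and are expectations when the start is random.

| Initialization | Reversals | False stops |
|---|---|---|
| Arbitrary, $d$ distinct eigenvalues | $2d-3$ | $d-1$ |
| Squared overlap at least $e^{-H}$ with the slowest feature | $\Theta(H)$ | $\Theta(\sqrt{H\ln H})$ |
| Balanced or random, in dimension $I$ | $\Theta(\ln I)$ | $\Theta(\sqrt{\ln I\,\ln\ln I})$ |

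- The first row is exact and is attained for every spectrum (Theorem 1).
- The bound $O(H)$ on reversals is independent of the dimension and counts oscillations of any amplitude, however small (Theorems 2 and 3). This is the main technical result.
- The bound on false stops is uniform in the threshold, and its extra logarithm is necessary (Theorems 4 and 5).
- The upper bounds carry over to discrete time and to subspace learning (Section 5).

Section 2 formalizes the problem, and Section 3 introduces two tools. Section 4 contains the analysis and Section 5 the extensions. Section 6 discusses related work and limitations.

## 2 Overview

**Environment.** The agent stays on one stationary $I$-dimensional stream, and whitening has converged. Let $v_i$ and $\lambda_i$ be the orthonormal eigenvectors and the eigenvalues of $E[\dot{\mathbf z}\dot{\mathbf z}^T]$, where $\mathbf z$ is the whitened input. The slowest features belong to $\lambda_{\min}$.

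**Learner.** We use the averaged IncSFA dynamics [Luciw et al., 2013; Kompella et al., 2016, Eq. (18)]:

$$\phi(t)=\frac{\sum_i a_i\omega_i^t v_i}{\big(\sum_i a_i^2\omega_i^{2t}\big)^{1/2}},\qquad \omega_i=\frac{1-\eta-\eta\lambda_i}{1-\eta-\eta\lambda_{\min}}\in(0,1].\tag{1}$$

Here $\eta$ is the learning rate and $\sum_i a_i^2=1$. At integer times, (1) is the normalized power method.

**Levels.** The distinct values of $-\ln\omega_i$ over the indices with $a_i\ne0$ are called *levels*. We denote them by

$$0=x_0<x_1<\dots<x_{d-1},$$

and let $c_j$ be the sum of $a_i^2$ over level $j$. Thus we assume that the squared overlap $p=c_0$ with the slowest features is positive. We also assume $d\ge2$, and put $H=\ln(1/p)$.

**Initialization.** The start is *balanced* if all $a_i^2=1/I$, as in the analysis of Kompella et al. [2016]. Then $H\le\ln I$. The start is *random* if $\phi(0)=\zeta/\|\zeta\|$ for a standard Gaussian vector $\zeta$. Then

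$$EH\le E\ln\|\zeta\|^2-E\ln\zeta_1^2\le\ln I+2.\tag{2}$$

**Counting Problem Formalized.** The speed is $\xi(t)=\|\dot\phi(t)\|$, and the curiosity reward is $r(t)=-\dot\xi(t)$.

**Definition 1.** *The number of reversals $R$ is the number of sign changes of $r$ on $[0,\infty)$. The number of false stops $S_\delta$ is the largest $k$ for which there are times $0\le t_1<t_1'<\dots<t_k<t_k'$ with $\xi(t_j)\le\delta$ and $\xi(t_j')\ge2\delta$.*

The speed rises after each false stop and then falls, since it tends to zero. Hence

$$2S_\delta-1\le R.\tag{3}$$

Multiplying all levels and $\delta$ by a common factor only rescales time and speed, so it changes neither count. After multiplication by a small factor, any list of levels arises from (1). We may therefore specify examples directly by their levels.

## 3 Method Description

### 3.1 The Reward as a Cumulant

Define

$$Z(s)=\sum_jc_je^{-sx_j},\qquad K(s)=\ln Z(s),\qquad P_s(j)=\frac{c_je^{-sx_j}}{Z(s)}.$$

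Let $X$ take the value $x_j$ with probability $P_s(j)$. Its mean, variance and third cumulant are

$$m=-K',\qquad V=K'',\qquad \kappa=-K'''.$$

We write $E_s$ for expectation under $P_s$, and $\|X\|_{n,s}=(E_sX^n)^{1/n}$.

**Lemma 1.** *We have*

$$\xi(t)^2=V(2t),\qquad r(t)=\frac{\kappa(2t)}{\sqrt{V(2t)}},\qquad \int_0^\infty m(s)\,ds=H.$$

*Moreover, $Z(s)$ and all the norms $\|X\|_{n,s}$ decrease with $s$.*

*Proof.* The coordinates of $\phi$ satisfy $\dot\phi_i=(m(2t)+\ln\omega_i)\phi_i$, and their squares sum to $P_{2t}(j)$ over level $j$. This gives the first two identities. The integral equals $K(0)-K(\infty)=H$. Finally, $Z'=-mZ<0$ and $\frac{d}{ds}E_sX^n=-\operatorname{Cov}_s(X^n,X)\le0$. □

We regard $H$ as a budget that the learner spends at rate $m$. The dimension-free upper bounds will show how much of it reversals and false stops must use.

### 3.2 Staircase Streams

The next construction makes the learner rest near each level in turn. Let $g_j=x_j-x_{j-1}$. Given $L_1,\dots,L_{d-1}>0$, put

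$$T_j=2\sum_{l\ge j}L_l,\qquad s_j=T_j-L_j,\qquad b_0=1,\qquad b_j=b_{j-1}e^{g_jT_j}.$$

Exchanging the order of summation gives

$$\ln b_{d-1}=2\sum_{j\ge1}x_jL_j.\tag{4}$$

**Lemma 2.** *Suppose $c_i/b_i\le8c_j/b_j$ for all $i\ge0$ and $j\ge1$. Then*

$$P_{s_j}(i)\le8e^{-L_j|x_i-x_j|}.\tag{5}$$

*If also $E_{s_j}(X-x_j)^2<\delta^2$ and $g_j>4\delta$ for all $j\ge1$, then $S_\delta\ge d-1$. These false stops are witnessed by strict inequalities at positive times.*

*Proof.* The ratio of $b_ie^{-sx_i}$ to $b_{i-1}e^{-sx_{i-1}}$ is $e^{g_i(T_i-s)}$. We have $T_i-s_j\ge L_j$ for $i\le j$, and $T_i-s_j\le-L_j$ for $i>j$. Multiplying these ratios proves (5).

Under the additional hypotheses, $V(s_j)<\delta^2$ and $|m(s_j)-x_j|<\delta$. Set $s_0=\infty$, where $m=0$. At some time between $s_j$ and $s_{j-1}$ the mean equals $(x_{j-1}+x_j)/2$. Every level is then at distance at least $g_j/2$ from the mean, so $V>4\delta^2$. □

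## 4 Dynamical Analysis

We first allow any initialization. We then bound reversals and false stops in terms of $H$, and follow each bound by a matching construction.

### 4.1 Arbitrary Initializations

We use the following form of Sturm's theorem [Angenent, 1988]. *Let $q$ be a smooth solution of $q_\theta=\frac12q_{yy}+\alpha q_y+\beta q$ on $[-Y,Y]\times[\theta_0,\theta_1]$, with smooth coefficients $\alpha,\beta$. Suppose $q\neq0$ on the sides $y=\pm Y$. Then the number of zeros of $q(\cdot,\theta)$ is finite and nonincreasing for $\theta>\theta_0$.*

**Theorem 1.** *The function $\kappa$ has at most $2d-3$ real zeros, counted with multiplicity. Hence $R\le2d-3$ and $S_\delta\le d-1$. For every spectrum with $d$ distinct eigenvalues and every $\delta<\min_jg_j/4$, some initialization attains both bounds.*

*Proof.* The function

$$f(y,\theta)=\theta^{-1/2}\sum_jc_j\exp\Big(\frac{x_j^2}{2}-\frac{(y-x_j)^2}{2\theta}\Big),\qquad\theta>0,$$

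solves $f_\theta=\frac12f_{yy}$, and $f(y,1)=e^{-y^2/2}Z(-y)$. Put $u=\ln f$ and $q=u_{yyy}$, so that $q(y,1)=\kappa(-y)$. Differentiating $u_\theta=\frac12(u_{yy}+u_y^2)$ three times gives

$$q_\theta=\tfrac12q_{yy}+u_yq_y+3u_{yy}q.\tag{6}$$

Let $\pi_j(y,\theta)$ be the fraction of $f$ contributed by term $j$. Let $k_3,k_4$ be the third and fourth cumulants of the law $\pi$ on the levels. Then $q=\theta^{-3}k_3$ and $q_y=\theta^{-4}k_4$. The proof has four parts.

*1. Regions dominated by one level.* Let $\rho=1-\pi_j$ be small. The fourth central moment of $\pi$ is at least a constant times $\rho$, while its squared variance is $O(\rho^2)$. The constants depend only on the levels. We can therefore fix $\epsilon\in(0,\frac12)$, independent of $\theta$, such that $k_4>0$ on each set

$$A_j=\{y:\pi_j(y,\theta)\ge1-\epsilon\}.$$

Each $A_j$ is an interval, because $1/\pi_j$ is convex in $y$. So $q$ has at most one zero in $A_j$.

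The sets $A_0$ and $A_{d-1}$ are half-lines. On them $q$ is strictly monotone and tends to zero at infinity, so it has no zero. In particular, when $\theta$ ranges over a compact subset of $(0,\infty)$, all zeros lie in one bounded interval. Sturm's theorem thus applies to the zeros on the whole line.

*2. Small $\theta$.* For small $\theta$ we have $x_j\in A_j$ for every $j$. The gap between $A_{j-1}$ and $A_j$ then lies in $(x_{j-1},x_j)$. There $\pi_{j-1}+\pi_j\to1$ uniformly as $\theta\to0$. Within the gap, $w=\pi_j$ therefore lies in $[\epsilon/2,1-\epsilon]$, and

$$k_3=g_j^3\,w(1-w)(1-2w)+o(1).$$

At any zero in the gap, $w=\frac12+o(1)$ and $k_4=-g_j^4/8+o(1)<0$. A function whose derivative is negative at each of its zeros has at most one zero in an interval. Thus $q(\cdot,\theta)$ has at most $(d-2)+(d-1)=2d-3$ zeros for small $\theta$. By Sturm's theorem this holds for every $\theta$.

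*3. Multiplicities.* Suppose $q(\cdot,1)$ has a zero of order $n$ at $y_0$. By (6), the derivative $\partial_y^a\partial_\theta^bq(y_0,1)$ vanishes when $a+2b<n$. It equals $2^{-b}\partial_y^nq(y_0,1)$ when $a+2b=n$. Taylor's theorem gives

$$\lim_{h\to0}h^{-n}q(y_0+hz,1-h^2)=\frac{\partial_y^nq(y_0,1)}{n!}\,\mathrm{He}_n(z).$$

The Hermite polynomial $\mathrm{He}_n$ has $n$ simple real zeros. So $q(\cdot,1-h^2)$ has at least $n$ distinct zeros near $y_0$ for small $h$. The bound therefore counts multiplicities. Lemma 1 and (3) give the bounds on $R$ and $S_\delta$.

*4. Attainment.* In Lemma 2 take $c_j\propto b_j$, and let all $L_j$ be large. By (5) the remaining hypothesis holds, so $S_\delta\ge d-1$. Then (3) gives $R\ge2d-3$. □

For $d=2$ this allows a single reversal, in agreement with Kompella et al. [2016]. The initializations of part 4 have very small overlap $p$. Next, we show that many reversals are impossible without a small overlap.

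### 4.2 Reversals and the Initial Overlap

Zeros of $\kappa$ can be arbitrarily close together, so we cannot charge each one to the time before the next. Instead we show that a dense group of $k$ zeros forces $X$ to have nearly Gaussian moments up to an order proportional to $k$. A nonnegative variable can do this only if it is tightly concentrated around its mean. Leaving such a state costs a budget proportional to $k$.

Let $X_1,X_2,X_3$ be independent with law $P_s$, and put

$$\Sigma=X_1+X_2+X_3,\qquad Q=\prod_{i=1}^3(3X_i-\Sigma),\qquad D_n(s)=E_s[Q\,\Sigma^n].$$

Expanding the product gives $D_0=6\kappa$. Hence the function $F(s)=6Z(s)^3\kappa(s)=E_0[Qe^{-s\Sigma}]$ has the same zeros as $\kappa$, and

$$F^{(n)}=(-1)^nZ^3D_n.\tag{7}$$

In this subsection, zeros are always counted with multiplicity.

**Lemma 3.** *If $n\ge3$ and $D_{n-3}(s)=0$, then $\|X\|_{n,s}\le16\|X\|_{n/2,s}$.*

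*Proof.* Order the three variables as $U_1\ge U_2\ge U_3\ge0$. Always $|Q|\le8U_1^3$ and $U_1\le\Sigma\le3U_1$. If $U_2\le U_1/4$, then

$$Q=(2U_1-U_2-U_3)(U_1+U_3-2U_2)(U_1+U_2-2U_3)\ge\tfrac12U_1^3.$$

The hypothesis therefore gives

$$\tfrac12E[U_1^n;\,U_2\le U_1/4]\le8\cdot3^{n-3}E[U_1^n;\,U_2>U_1/4].$$

It follows that $EX^n\le EU_1^n\le17\cdot3^{n-3}4^nEU_2^n$. Since $U_2^n\le\sum_{i<j}(X_iX_j)^{n/2}$, we get

$$EX^n\le2\cdot12^n(EX^{n/2})^2\le16^n(EX^{n/2})^2.\qquad\square$$

**Definition 2.** *The $k$-window of a time $s$ is $W(s,k)=[s,\;s+k/(1000\,m(s))]$. The time $s$ is $k$-regular if $\|X\|_{k,s}\le10\,m(s)$ and $m\ge m(s)/2$ throughout $W(s,k)$.*

The window of a $k$-regular time has cost

$$\int_{W(s,k)}m\ \ge\ \frac{k}{2000}.\tag{8}$$

Regularity is unaffected by rescaling the levels, so we may normalize $m(s)=1$. The Cauchy–Schwarz inequality $(EX^2)^2\le EX\cdot EX^3$ then reads

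$$V^2-V\le\kappa.\tag{9}$$

**Lemma 4.** *If $\kappa(s)=0$, then $s$ is 2-regular and $P_s(0)\le\frac12$.*

*Proof.* Normalize $m(s)=1$. By (9), $E_sX^2\le2$. By Lemma 1, $-m'=V\le2$ at all later times, so $m(s+u)\ge1-2u$. Also $P_s(X>0)\ge1/E_sX^2\ge\frac12$. □

**Lemma 5.** *Let $k\ge4$ and $\gamma=10^{-4}$. If $|D_n(s)|\le\gamma^km(s)^{n+3}$ for $0\le n\le k-3$, then $s$ is $k$-regular.*

*Proof.* Normalize $m(s)=1$ and write $V=V(s)$. By (9), $V\le2$. Let $Y$ be Gaussian with mean 1 and variance $V$. We use the bound $\|\zeta\|_n\le\sqrt n$ for a standard Gaussian $\zeta$. The proof has three parts.

*1. Moment comparison.* We claim that if $l\le k$ and $Vl\le64$, then

$$|E_sX^i-EY^i|\le4^{-k}\qquad(0\le i\le l).\tag{10}$$

Near $z=0$, write $E_se^{zX}=\exp(z+Vz^2/2+G(z))$, where $G(z)=\sum_{i\ge3}\kappa_iz^i/i!$. Since $G'''(z)=\kappa(s-z)$,

$$G'''(z)=e^{-3z-3Vz^2/2}\cdot e^{-3G(z)}\cdot\frac16\sum_{n\ge0}D_n(s)\frac{z^n}{n!}.\tag{11}$$

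All derivatives in this part are taken at $z=0$. The $n$th derivative of the first factor is $E(-3+\mathrm i\sqrt{3V}\zeta)^n$. For $n\le l$ its modulus is at most $(3+\sqrt{192})^n\le17^n$.

Put $\varepsilon=(20\gamma)^k$. Suppose that $n\le l$ and $|\kappa_i|\le\varepsilon$ for $3\le i\le n$. For $|a|\le3$, the derivatives of $e^{aG}-1$ of order at most $n$ are then bounded in modulus by

$$\sum_{j\ge1}\frac{(3\varepsilon)^jj^k}{j!}\le e^{3\varepsilon2^k}-1\le40^{-k}.\tag{12}$$

If $n\le l-3$, Leibniz's rule in (11) gives $|\kappa_{n+3}|\le(17+1+1)^n\gamma^k\le\varepsilon$. The supposition is vacuous for $n\le2$, so by induction it holds for $n=l$.

Now apply Leibniz's rule to $E_se^{zX}-Ee^{zY}=Ee^{zY}\,(e^{G}-1)$. We have $|EY^i|\le9^i$ for $i\le l$. With (12), this bounds the left side of (10) by $10^k40^{-k}=4^{-k}$.

*2. Nonnegativity forces $Vk\le64$.* Suppose $Vk>64$. Let $l$ be the least odd integer with $l\ge60/V$. Then $Vl\le64$ and $l\le k$, so (10) applies. Put $u=4/V$, so that $u\ge2$, $l\ge15u$ and $Ee^{-uY}=e^u$.

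Let $e_l(y)=\sum_{i\le l}y^i/i!$. The moments of $Y$ are nonnegative, so

$$|Ee^{-uY}-Ee_l(-uY)|\le2^{-l}Ee^{2uY}=2^{-l}e^{10u}\le1.$$

Since $l$ is odd, $e_l(y)\le e^y$ for all real $y$. Using $X\ge0$ and (10), we get

$$1\ge E_se_l(-uX)\ge e^u-1-4^{-k}e^u.$$

This is false for $u\ge2$.

*3. Regularity.* We may now take $l=k$ in (10). Since $\|Y\|_k\le9$, we get $\|X\|_{k,s}\le10$. For $0\le u\le k/1000$ define

$$A(u)=E_s[(X-\tfrac12)e^{-uX}],\qquad B(u)=E[(Y-\tfrac12)e^{-uY}]=(\tfrac12-Vu)e^{-u+Vu^2/2}.$$

Here $Vu\le0.064$, so $B(u)\ge e^{-u}/4$.

By (10), the derivatives of $A-B$ at zero of order below $k$ are at most $2\cdot4^{-k}$ in modulus. Both $|A^{(k-1)}|$ and $|B^{(k-1)}|$ are at most $2\cdot10^k$ on the whole range. For $B$, this holds because $Ee^{-uY}\le1$ and the tilted law $N(1-Vu,V)$ has $k$-norm at most 9.

Take $u=k/1000$. Taylor's theorem and $k^{k-1}/(k-1)!\le e^k$ give

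$$e^u|A(u)-B(u)|\le2\Big(\frac{e^{0.002}}4\Big)^k+4000\Big(\frac{e^{1.001}}{100}\Big)^k<\frac14.$$

Thus $A(u)>0$, which means $m(s+u)>\frac12$. Since $m$ decreases, $s$ is $k$-regular. □

The next lemma shows that a window with too many zeros contains a time of twice the regularity.

**Lemma 6.** *There is an absolute integer constant $C_1$ with the following property. Let $k\ge2$, let $s$ be $k$-regular, and suppose $W(s,k)$ contains at least $C_1k$ zeros of $\kappa$. Then there is a $2k$-regular time $s'\ge s$ such that $[s,s')$ contains fewer than $C_1k$ zeros.*

*Proof.* Normalize $m(s)=1$. Put $M=2560$, $\Lambda=36M^2/\gamma$ and $C_1=6+4\Lambda$. List the first $C_1k$ zeros in the window as $z_1\le z_2\le\cdots$.

By Rolle's theorem and (7), $D_{2k-3}$ vanishes in $[z_1,z_{2k}]$, and $D_{4k-3}$ vanishes in $[z_{2k},z_{6k}]$. Apply Lemma 3 at these two points. Since norms decrease with time,

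$$\|X\|_{4k,u}\le16^2\cdot10=M\qquad(u\ge z_{6k}).$$

We also have $|Q\Sigma^{4k-3}|\le8\cdot3^{4k-3}\sum_iX_i^{4k}$. Therefore

$$|F^{(4k-3)}(u)|\le Z(u)^3(3M)^{4k}\qquad(u\ge z_{6k}).\tag{13}$$

Divide the remaining $4\Lambda k$ listed zeros into $\Lambda$ consecutive groups of $4k$. The window has length at most $k$, so some group spans an interval of length $\ell\le k/\Lambda$. Let $s'$ be its left endpoint.

Fix $n\le2k-3$ and put $\nu=4k-3-n\ge2k$. By Rolle's theorem, $F^{(n)}$ has at least $\nu$ zeros in this interval. The remainder formula for Hermite interpolation, (13), and the decrease of $Z$ give

$$|D_n(s')|\le\frac{\ell^\nu}{\nu!}(3M)^{4k}\le\Big(\frac2\Lambda\Big)^{2k}(3M)^{4k}=\Big(\frac\gamma2\Big)^{2k}.$$

Since $s'$ lies in the window, $m(s')\ge\frac12$. So the right side is at most $\gamma^{2k}m(s')^{n+3}$. By Lemma 5, $s'$ is $2k$-regular. □

**Theorem 2.** *There is an absolute constant $C$ such that, for every spectrum and initialization, $r$ has at most $C\ln(1/p)$ zeros on $[0,\infty)$, counted with multiplicity. It has none if $p>\frac12$. In particular, $R\le C\ln I$ for the balanced start, and $ER\le C(\ln I+2)$ for a random start.*

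*Proof.* Let $a$ be the first nonnegative zero of $\kappa$, if there is one. By Lemma 4 it is 2-regular. Apply Lemma 6 repeatedly for as long as its hypothesis holds. This ends, because $k$ doubles at each step and $\kappa$ has finitely many zeros.

We arrive at a $k$-regular time $s\ge a$ whose window contains fewer than $C_1k$ zeros. Let $b$ be the right endpoint of this window. By (8), the number of zeros in $[a,b]$ is less than

$$C_1(2+4+\dots+k)<2C_1k\le4000\,C_1\int_a^bm.$$

Start again at the first zero after $b$. The resulting intervals are disjoint and cover all nonnegative zeros. Summing over them and using $\int_0^\infty m=H$ proves the bound with $C=4000\,C_1$.

If $p>\frac12$, then $P_s(0)=p/Z(s)>\frac12$ for all $s\ge0$, and Lemma 4 excludes zeros. The last statement follows from $H\le\ln I$ and (2). □

**Theorem 3.** *For every $I\ge3$, some spectrum gives $R\ge2\lfloor\log_2(I+1)\rfloor-3$ from the balanced start. As $I\to\infty$, some spectrum gives $R\ge(2-o(1))\log_2I$ from a random start, with probability tending to one.*

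*Proof.* Take the levels $x_0=0$ and $x_j=\epsilon^{k-j}$ for $1\le j\le k$. Suppose the weights satisfy

$$c_j>c_0+\dots+c_{j-1}\qquad(1\le j\le k).\tag{14}$$

Fix $u>0$ and let $\epsilon\to0$. At time $s=u/x_j$, the variable $X/x_j$ converges with all its moments to a Bernoulli variable with odds $c_je^{-u}/(c_0+\dots+c_{j-1})$. The third cumulant of the limit is negative for small $u$ and positive for large $u$. The $k$ time scales $1/x_j$ separate, so $R\ge2k-1$ for all small $\epsilon$.

For the balanced start, let $k=\lfloor\log_2(I+1)\rfloor-1$. Give level $j<k$ multiplicity $2^j$, and give level $k$ the remaining dimensions. There are at least $2^k$ of them, so (14) holds.

For the random start, use the multiplicities

$$n_0=\lceil\ln^3I\rceil,\qquad n_j=\big\lceil(1+1/\ln I)N_{j-1}\big\rceil,\qquad N_j=n_0+\dots+n_j.$$

Let $k$ be the largest index with $N_k\le I$, so that $k=(1-o(1))\log_2I$. Add the unused dimensions to level $k$, which can only help (14). The weights are proportional to independent chi-squared variables. By Chebyshev's inequality, (14) fails at $j$ with probability $O(\ln^2I/N_{j-1})$. These probabilities sum to $O(1/\ln I)$. By Fatou's lemma, a sufficiently small deterministic $\epsilon$ works with probability $1-o(1)$. □

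As a small example, take the levels $0,1,100$ with multiplicities $1,2,4$. From the balanced start, $\kappa$ has the signs $-,+,-,+$ at $s=0,\ 0.02,\ 0.3,\ 2$. Three reversals thus occur already in dimension seven.

### 4.3 False Stops

The oscillations in Theorem 3 have very different heights. False stops must all cross one fixed band, and this makes them more expensive. Throughout this subsection we rescale so that $\delta=1$.

We use an inequality of Nishiyama [2020, Theorem 1]. *If two laws $P,P'$ on the real line have standard deviations $\sigma,\sigma'$ and their means differ by $h\neq0$, then $\beta=\sum\sqrt{PP'}$ satisfies*

$$\beta^2\le\frac{(\sigma+\sigma')^2}{h^2+(\sigma+\sigma')^2}.\tag{15}$$

**Lemma 7.** *Let $a<b<a'$, with $V(a)\le1$, $V(b)\ge4$ and $V(a')\le1$. Put $h=m(a)-m(a')$. Then $h\ge1$, and*

$$\int_a^{a'}m\ \ge\ \frac{m(a)}h\ln\Big(1+\frac{h^2}4\Big).$$

*Proof.* We have $\partial_s\ln P_s(j)=m(s)-x_j$. So $P_b(j)\le P_a(j)$ when $x_j\ge m(a)$, and $P_b(j)\le P_{a'}(j)$ when $x_j\le m(a')$. Under $P_b$, the distance from $X$ to $[m(a'),m(a)]$ therefore has mean square at most 2. Comparing $X$ with the midpoint of this interval gives $2\le\sqrt{V(b)}\le h/2+\sqrt2$. Hence $h\ge1$.

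Let $\beta=\sum_j\sqrt{P_a(j)P_{a'}(j)}$. Direct calculation, Jensen's inequality and (15) give

$$\int_a^{a'}\big(m(s)-m(a')\big)\,ds=\sum_jP_{a'}(j)\ln\frac{P_{a'}(j)}{P_a(j)}\ge-2\ln\beta\ge\ln\Big(1+\frac{h^2}4\Big).$$

Finally, $m(s)-m(a')\le m(s)\,h/m(a)$ on $[a,a']$, because $m(s)\le m(a)$. □

**Theorem 4.** *For every spectrum, initialization and threshold,*

$$S_\delta\le6\sqrt{H\ln(2+55H)}.$$

*In particular, $S_\delta=O(\sqrt{\ln I\,\ln\ln I})$ for the balanced start, and the same bound holds for $ES_\delta$ from a random start.*

*Proof.* Suppose $k=S_\delta\ge1$. Since $V\to0$, there are times $0\le a_1<\dots<a_{k+1}$ at which $V\le1$, with a value $V\ge4$ between each consecutive pair. Put

$$m_j=m(a_j),\qquad h_j=m_j-m_{j+1},\qquad \rho_j=\frac{h_j}{m_j}<1,\qquad w_j=\frac{\ln(1+h_j^2/4)}{\rho_j}.$$

Lemma 7 gives $h_j\ge1$ and $\sum_jw_j\le H$. In particular, $w_j\ge1/(5\rho_j)\ge1/5$.

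Let $T=2H/k\ge2/5$, and call $j$ *cheap* if $w_j\le T$. At least $k/2$ indices are cheap. A cheap index satisfies

$$\rho_j\ge\frac1{5T},\qquad 1\le m_j=\frac{h_j}{\rho_j}\le10T\,e^{\rho_jT/2}.$$

The sequence $y_j=\ln(m_j/(10T))$ decreases. At each cheap index,

$$-\ln(10T)\le y_j\le\frac T2,\qquad y_j-y_{j+1}\ge\rho_j\ge\frac{\max(1/5,\,2y_j)}T.$$

So at most $1+5T(1+\ln(10T))$ cheap indices have $y_j\le1$. For each integer $n$ with $1\le n<T/2$, at most $1+T/(2n)\le T/n$ cheap indices have $y_j\in(n,n+1]$. Adding these counts gives

$$\frac k2\le1+6T\big(1+\ln(10T)\big)\le8T\big(1+\ln(10T)\big).$$

Substituting $T=2H/k\le2H$ yields $k^2\le32H\ln(55H)$.

For a random start, the Cauchy–Schwarz and Jensen inequalities give $ES_\delta\le6\sqrt{EH\cdot\ln(2+55\,EH)}$. Now apply (2). □

The harmonic sum in this proof suggests an extremal stream: it should contain about $1/n$ as many gaps of size $2^n$ as gaps of constant size. Next, we show that such a stream attains the bound.

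**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every large $I$, some spectrum and threshold give*

$$S_\delta\ge c\sqrt{\ln I\,\ln\ln I}$$

*from the balanced start, and also from a random start with probability at least $0.9$.*

*Proof.* Let $A$ be a large integer. For $n=7,\dots,A$ in turn, take $\lceil A/n\rceil$ consecutive gaps $g_j$ equal to $2^n$. The total number $k$ of gaps satisfies

$$A\ln(A/7)\le k\le2A\ln A.$$

Use the staircase of Section 3.2 with $L_j=4(\ln g_j)/g_j$.

*1. False stops.* Suppose the weights satisfy the first hypothesis of Lemma 2. Fix $j\ge1$ and write $g=g_j\ge128$. Every other level lies at an integer distance of at least $g$ from $x_j$, and each distance occurs at most twice. Group the distances into the ranges $[lg,(l+1)g)$. By (5),

$$E_{s_j}(X-x_j)^2\le16\sum_{l\ge1}g\,(l+1)^2g^2\,g^{-4l}\le\frac{80}g<1.$$

Lemma 2 gives $S_1\ge k$.

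*2. Dimension.* If $g_j=2^n$, then

$$x_j\le\sum_{i=7}^n\frac{2A}i2^i\le\frac{5A\,2^n}n,\qquad\text{so}\qquad 2x_jL_j\le28A.$$

By (4), $\ln b_k\le56A^2\ln A$. Also $b_j/b_{j-1}\ge e^{2g_jL_j}\ge2^{56}$.

Give level $j$ the multiplicity $n_j=\lceil b_j\rceil$. This uses at most $2b_k$ dimensions. Choose the largest $A$ with $2\exp(56A^2\ln A)\le I$. Then $A$ has order $\sqrt{\ln I/\ln\ln I}$, and $k$ has order $\sqrt{\ln I\,\ln\ln I}$.

*3. Weights.* For the balanced start, $c_j\propto n_j\in[b_j,2b_j]$, so the hypothesis holds. For a random start, the $c_j$ are proportional to independent variables $\chi^2_{n_j}$. The hypothesis holds if $\chi^2_{n_0}\le4$ and $|\chi^2_{n_j}-n_j|\le n_j/2$ for all $j\ge1$. Since $n_0=1$, the first event has probability above $0.95$. By Chebyshev's inequality, the others fail with total probability at most $\sum_{j\ge1}8/n_j<0.01$.

Finally, place all unused dimensions at one further level $x_*$. As $x_*\to\infty$, its effect on $V(s)$ vanishes at each fixed $s>0$. The strict inequalities of Lemma 2 therefore persist. For the random start, Fatou's lemma supplies a deterministic $x_*$ that works with probability at least $0.9$. □

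The balanced examples in Theorems 3 and 5 have $H=\ln I$. They therefore also give the lower bounds in the second row of the table.

## 5 Extensions

**Case – discrete time.** An implementation measures $\hat\xi(t)=\|\phi(t+1)-\phi(t)\|$ at integer times. Its reward for a block of steps is the sum of $\hat\xi(t)-\hat\xi(t+1)$ over the block.

**Theorem 6.** *The rewards of successive disjoint blocks change sign at most $R$ times. At any threshold, $\hat\xi$ has at most $\sup_\delta S_\delta$ false stops.*

*Proof.* Let $\Delta_h$ be the forward difference with step $h$, and let $\psi(v)=-2\ln(1-v/2)$. Since $\phi(t)\cdot\phi(t+1)=Z(2t+1)/\sqrt{Z(2t)Z(2t+2)}$,

$$\psi\big(\hat\xi(t)^2\big)=\Delta_1^2K(2t).\tag{16}$$

Put $u_h(n)=\Delta_h^3K(nh)$ for $n\ge0$. Then

$$u_{2h}(n)=u_h(2n)+3u_h(2n+1)+3u_h(2n+2)+u_h(2n+3).$$

This operation adds neighboring terms three times and then keeps every second term. None of these steps increases the number of sign changes.

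For $h=2^{-j}$, applying the operation $j$ times turns $u_h$ into $u_1$, with nonnegative coefficients of total weight $h^{-3}$. Also $u_h(n)=h^3K'''(nh)+O(h^4)$, uniformly in $n$. So $u_1$ is a pointwise limit of sequences with at most $R$ sign changes, and it has at most $R$ itself.

By (16), $\hat\xi(t+1)-\hat\xi(t)$ has the sign of $u_1(2t)+u_1(2t+1)$. Summing over disjoint blocks adds no sign changes. This proves the first claim.

For the second, note that $\hat\xi^2<2$, so we may assume $4\delta^2<2$. The right side of (16) equals $V(s)$ for some $s\in(2t,2t+2)$. Convexity gives $\psi(4\delta^2)\ge4\psi(\delta^2)$. So false stops of $\hat\xi$ at threshold $\delta$ yield as many false stops of $\xi$ at threshold $\sqrt{\psi(\delta^2)}$. □

Conversely, after the levels are multiplied by $\epsilon\to0$, the quantity $\hat\xi(\lfloor t/\epsilon\rfloor)/\epsilon$ converges to the original $\xi(t)$. Our examples therefore give the same numbers of false stops and one-step reward reversals in discrete time.

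**Case – several features.** Suppose a $J$-dimensional subspace evolves under the linear map in (1). This is subspace iteration, an idealization of a module with $J$ features. If $\Pi(t)$ is the orthogonal projector onto the subspace, then $\|\dot\Pi\|_F/\sqrt2$ is the speed of its unit Plücker vector. That vector obeys (1), with products of $J$ of the $\omega_i$ as multipliers. So Theorems 2 and 4 apply to it.

A random subspace is spanned by a Gaussian $I\times J$ matrix $G$. Let $G_0$ be its square block on the $J$ slowest features. Then $p\ge\det(G_0^TG_0)/\det(G^TG)$. The two determinants are distributed as $\prod_{j\le J}\chi^2_j$ and $\prod_{j\le J}\chi^2_{I-J+j}$. Since $\ln n-2/n\le E\ln\chi_n^2\le\ln n$,

$$EH\le\ln\binom IJ+2(1+\ln J).$$

The expected number of reversals is thus $O(J\ln(eI/J))$, although there may be $\binom IJ$ levels. We do not claim that this order is sharp in $J$.

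## 6 Discussion and Conclusion

To our knowledge, these counts have not been determined before for IncSFA, for the power method, or for exponential families. Several ingredients have precedents, which we describe next.

### 6.1 Related Work

The dynamics, the reward and the two-level analysis are due to Luciw et al. [2013] and Kompella et al. [2016]. Analyses of the power method from a random start bound its error or its number of iterations [Kuczyński and Woźniakowski, 1992, Amelunxen and Lotz, 2017]. The quantity $\ln I$ enters there through the initial overlap, as it does here. Stagnation near a wrong eigenvalue is known in eigenvalue computation as misconvergence [Parlett et al., 1982]. Our results bound how often it can recur in power iteration.

Gaussian smoothing is a standard way to count modes [Silverman, 1981, Carreira-Perpiñán and Williams, 2003]. The sign of a third logarithmic derivative, and its connection to parabolic equations, appears in work on the GHS inequality [Ellis and Newman, 1978]. Theorem 1 combines ideas of this kind with Sturm's theorem. Recent bounds for Gaussian mixtures use complex analysis [Polyanskiy and Wu, 2020] or the zero count for exponential polynomials [Okuno and Kabata, 2026]. They concern critical points of the density. Applied to our $F$, which has up to $\binom{d+2}3-d$ terms, the exponential-polynomial count gives the cubic bound mentioned in Section 1.

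The variable $Q/6$ is Fisher's third $k$-statistic. Lemma 5 is a quantitative, finite-order relative of the characterizations of the normal law by constant regression on the sample sum [Kagan et al., 1973]. A square-root dependence on the logarithm of a partition function also appears in the cooling schedules of Štefankovič et al. [2009]. Their bounds depend on the range of the energies, whereas Theorem 4 does not. The subdivision argument in Theorem 6 follows Lane and Riesenfeld [1983].

### 6.2 Limitations and Future Work

- **The constant.** Our proof of Theorem 2 gives $C\approx4\times10^{16}$. It settles the order of growth, but is of no numerical use. We conjecture that $\xi$ has at most $\log_2(1/p)$ interior local maxima. Condition (14) shows that this would be sharp, and Lemma 4 proves it for the first maximum only.
- **Averaged dynamics.** Sampling noise and switching between streams are outside our model, and both can add reversals. We also do not analyze the sequential-addition rule that IncSFA uses for several features.
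- **Stopping rules.** False stops refer to the weight-change criterion in the formal learning problem. The implemented algorithm of Kompella et al. [2016] freezes a module according to a clustering error, which needs a separate analysis.

### 6.3 Conclusion

A curious slow feature learner can repeatedly lose and regain interest in an unchanging stream. An adversarial initialization produces $2d-3$ reversals and $d-1$ false stops, and no initialization produces more. A random initialization reduces the worst cases to $\Theta(\ln I)$ and $\Theta(\sqrt{\ln I\,\ln\ln I})$. The proofs use only the exponential form of the dynamics. With $s$ read as an inverse temperature, they also show that the energy variance of any system with $I$ states has $O(\ln I)$ peaks at positive temperatures, and that this order is attained.
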